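# Tangent cones to convex Pareto sets via tradeoff directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb R^n$ be ordered by a closed convex pointed cone $\Omega$, and let $y$ be an efficient point of a closed convex set $A$. We show that the tradeoff directions at $y$ are exactly the locally efficient points of the tangent cone to the Pareto set. We then determine, up to directions lying in $-\Omega$, all cones that can be tangent to the Pareto set when the tangent cone to $A$ is prescribed. For Lorentz cones, and for all cones with interior in $\mathbb R^3$, the description covers the directions in $-\Omega$ as well. As applications we characterize the contingent derivatives, in nonzero directions and under a properness assumption, of efficient point multifunctions of convex problems. We also characterize the upper limits of Pareto sets of compact convex sets converging to a convex body.

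**Key words:** Pareto sets, tradeoff directions, contingent derivatives, stability

## 1 Introduction

Henig and Buchanan [6] described the exchanges available at a Pareto point by the efficient points of the tangent cone to the feasible set. Such a description is meant to approximate the Pareto set to first order. We determine how far it does so in the convex case.

Let $\Omega\ne\{0\}$ be a closed convex pointed cone in Euclidean $\mathbb R^n$, and let $B$ be the closed unit ball. Write $\Omega^{\ge}=\Omega\setminus\{0\}$, and $x\le z$ if $z-x\in\Omega$. Cones contain $0$ and need not be convex. We put $\operatorname{cone}M=\{tx\mid t\ge0,\ x\in M\}$.

The sets of *efficient* and *locally efficient* points of $M$ are
$$P(M)=\{y\in M\mid M\cap(y+\Omega^\ge)=\emptyset\},$$
$$LP(M)=\{y\in M\mid y\in P(M\cap(y+rB))\text{ for some }r>0\}.$$
For a convex set $A$ we also put
$$WP(A)=\{y\in A\mid \operatorname{ri}A\cap(y+\Omega^\ge)=\emptyset\}.$$
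This is the usual weakly efficient set when $A$ and $\Omega$ have interior points.

Let $\Lambda$ be the set of vectors $\lambda$ with $\langle\lambda,\omega\rangle>0$ for all $\omega\in\Omega^\ge$. The *properly efficient* set $GP(A)$ of a convex set $A$ consists of the points that maximize some $\lambda\in\Lambda$ over $A$.

The tangent cone $T_M(y)$ consists of all limits of $(y_k-y)/t_k$ with $y_k\in M$ and $t_k\downarrow0$. For a closed convex set $A$ and $y\in P(A)$, consider
$$T=T_A(y),\qquad K=T_{P(A)}(y).$$
The elements of $P(T)$ are the *tradeoff directions*. The elements of $K$ are the directions in which the Pareto set actually extends from $y$.

Bednarczuk [2] showed that $P(T)\neq\emptyset$ exactly when $y$ is properly efficient, and that $P(T)\subset K$. Her sufficient condition for a direction to be a tradeoff requires every sequence representing it to consist of properly efficient points. It therefore does not apply when $A$ has interior points.

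Related inclusions are known in sensitivity analysis. Tanino [13], Shi [12], and Kuk, Tanino and Tanaka [7] bound the derivative of the efficient point multifunction by efficient and weakly efficient points, and give sufficient conditions for equality. For convergence of Pareto sets of convex sets see [9], and for nonconvex tradeoff directions see [8]. To our knowledge, it has not been determined which sets between these bounds occur. The answer uses the following notion.

**Definition 1.1.** *Let $T$ be a closed convex cone. A closed cone $K$ is* admissible *for $T$ if*

*(i) $K\subset WP(T)$,*

*(ii) $LP(K)=P(T)$,*

*(iii) $K\cap\Omega^\ge$ is connected or empty.*

Condition (iii) is vacuous when $T\cap\Omega=\{0\}$, that is, at properly efficient points.

Theorem 3.1 shows that $T_{P(A)}(y)$ is admissible for $T_A(y)$ at every efficient point, proper or not. In particular, (ii) is a necessary and sufficient condition for a direction to be a tradeoff.

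Our main result, Theorem 3.2, is the converse. If $K$ is admissible for $T$, then
$$\widetilde K=\{0\}\cup\operatorname{cl}\big(K\setminus(-\Omega)\big)$$
is the tangent cone to the Pareto set of a compact convex set whose own tangent cone is $T$. The cones $K$ and $\widetilde K$ agree outside $-\Omega$. Hence (i)–(iii) are the only restrictions on directions that are not pure losses.

Theorem 3.3 shows that $K=\widetilde K$ is also necessary when $\Omega$ has interior points and no face of dimension $2,\dots,n-2$. For other cones, such as $\mathbb R^n_+$ with $n\ge4$, we do not determine which further directions in $-\Omega$ can occur. This exception does not affect the applications in Section 4.

## 2 Basic facts and definitions

Fix $u\in\Lambda$ such that $\langle u,\omega\rangle\ge|\omega|$ on $\Omega$. We first collect known facts. Part (c) is the Arrow–Barankin–Blackwell theorem [1], and part (d) is due to Naccache [10].

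**Proposition 2.1.** *Let $A$ be closed and convex with $P(A)\ne\emptyset$. For a compact set $Z$ put $A_Z=A\cap(Z+\Omega)$.*

*(a) $A_Z$ is compact and $P(A_Z)=P(A)\cap A_Z$. For every $z\in A$ there is $p\in P(A)$ with $z\le p$.*

*(b) If $z_k\to p\in P(A)$ and $z_k\le a_k\in A$, then $a_k\to p$.*

*(c) $GP(A)\subset P(A)\subset\operatorname{cl}GP(A)$.*

*(d) If $Z\subset A$ is nonempty, compact and convex, then $P(A_Z)$ is connected.*

**Proof.** (a) If $A_Z$ were unbounded, $A$ would have a recession direction in $\Omega^\ge$, and $P(A)$ would be empty. The equality holds because $Z+\Omega+\Omega=Z+\Omega$. For $p$, take a maximizer of $u$ on $A_{\{z\}}$.

(b) The sequence $(a_k)$ is bounded by (a), and its cluster points lie in $A\cap(p+\Omega)=\{p\}$.

(c) For a compact convex set and a closed convex cone with a base, the maximizers of strictly positive functionals form a dense subset of the efficient set; see [5, Theorem 2.1]. Apply this to $A\cap(p+B)$, where $p\in P(A)$. A local maximizer of a linear functional on $A$ is a global one.

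(d) The set $GP(A_Z)$ is the image of the convex set $\Lambda$ under an upper semicontinuous multifunction with nonempty compact convex values. It is therefore connected, and (c) completes the proof. □

We write $\limsup M_k$ for the set of limits of subsequences $x_{k_i}\in M_{k_i}$. Convergence of sets is meant in the Painlevé–Kuratowski sense. The new part of the next lemma is the inclusion $LP(K)\subset P(A)$.

**Lemma 2.1.** *Let closed convex sets $A_k$ with $P(A_k)\ne\emptyset$ converge to $A\neq\emptyset$, and let $K=\limsup P(A_k)$. Then $LP(K)=P(A)$. If all $A_k$ lie in the affine hull of $A$, then $K\subset WP(A)$.*

**Proof.** Let $d\in P(A)$. Choose $z_k\in A_k$ with $z_k\to d$, and $a_k\in P(A_k)$ with $a_k\ge z_k$. Suppose that $|a_k-z_k|\ge r>0$ along a subsequence. The points of $[z_k,a_k]$ at distance $r$ from $z_k$ then cluster at a point of $A\cap(d+\Omega^\ge)$, which is impossible. Thus $d\in K$. Since $K\subset A$, we get $d\in LP(K)$.

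Now let $d\in K\setminus P(A)$, and take $\omega\in\Omega^\ge$ with $d+\omega\in A$. Passing to a subsequence, choose $p_k\in P(A_k)$ and $q_k\in A_k$ with $p_k\to d$ and $q_k\to d+\omega$. For $0\le s\le1$ put
$$z_k(s)=(1-s)p_k+sq_k,\qquad h_k(s)=\max\{\langle u,a\rangle\mid a\in A_k,\ a\ge z_k(s)\}.$$
The function $h_k$ is concave, and it is upper semicontinuous by Proposition 2.1(a). Hence it is continuous on $[0,1]$. Moreover $h_k(0)=\langle u,p_k\rangle$ and $h_k(1)\ge\langle u,q_k\rangle$.

Let $0<r<\langle u,\omega\rangle$. For large $k$ there is $s_k$ with $h_k(s_k)=\langle u,p_k\rangle+r$. Let $a_k\in P(A_k)$ be a corresponding maximizer. The vectors $a_k-z_k(s_k)$ lie in $\Omega$ and $u$ is bounded on them, so $(a_k)$ is bounded. Any cluster point $d'$ of this sequence satisfies
$$d'\in K,\qquad d'\ge d,\qquad \langle u,d'-d\rangle=r.$$
Thus $0<|d'-d|\le r$. Since $r$ is arbitrarily small, $d\notin LP(K)$.

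Finally, suppose that $d+\omega\in\operatorname{ri}A$ and $A_k\subset\operatorname{aff}A$. Approximating the vertices of a small simplex around $d+\omega$, we see that a fixed relative neighbourhood of this point lies in $A_k$ for large $k$. Then $p_k+\omega\in A_k$, contrary to the efficiency of $p_k$. □

Condition (ii) allows one to climb inside $K$ by small steps. The proof is the argument behind the Brezis–Browder principle [4].

**Lemma 2.2.** *Let $K$ be admissible for $T$, and let $r>0$. For $d\in K$ let $R(d)$ be the set of last terms of finite chains $d=z_0\le z_1\le\dots\le z_m$ in $K$ with $|z_{i+1}-z_i|\le r$. If $T\cap\Omega=\{0\}$, then $R(d)$ meets $P(T)$. Otherwise $R(d)$ is unbounded.*

**Proof.** Suppose that $R(d)$ is bounded. Put $d_0=d$ and choose $d_{i+1}\in R(d_i)$ with
$$\langle u,d_{i+1}\rangle\ge\sup_{z\in R(d_i)}\langle u,z\rangle-2^{-i}.$$
Since $|d_j-d_i|\le\langle u,d_j-d_i\rangle$ for $j>i$, the sequence converges to some $p\in K$. We have $p\ge d_i$ for all $i$, and hence $p\in R(d_i)$ for all $i$.

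If $z\in K$, $z\ge p$ and $|z-p|\le r$, then $z\in R(d_i)$ for all $i$. This gives $\langle u,z\rangle\le\langle u,p\rangle$, so $z=p$. Thus $p\in LP(K)=P(T)$.

If $T\cap\Omega=\{0\}$, then $R(d)$ is bounded by Proposition 2.1(a). Otherwise $P(T)=\emptyset$, so $R(d)$ cannot be bounded. □

## 3 Main results

We prove necessity first.

**Theorem 3.1.** *Let $A\subset\mathbb R^n$ be closed and convex, and let $y\in P(A)$. Then $T_{P(A)}(y)=T_{GP(A)}(y)$, and this cone is admissible for $T_A(y)$. In particular, a vector is a tradeoff direction if and only if it is a locally efficient point of $T_{P(A)}(y)$.*

**Proof.** The equality follows from Proposition 2.1(c). Assume $y=0$, and put $T=T_A(0)$ and $K=T_{P(A)}(0)$.

For every sequence $t_k\downarrow0$, the sets $A/t_k$ lie in $T$ and converge to $T$. The cone $K$ is the union of the sets $\limsup P(A/t_k)$ over all such sequences. Thus Lemma 2.1 gives (i) and (ii).

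For (iii), it suffices to show that the compact set $\Sigma=\{d\in K\cap\Omega\mid\langle u,d\rangle=1\}$ is connected or empty. Let $d,d'\in\Sigma$. Choose $p_k,p_k'\in P(A)$ tending to $0$, with positive values of $u$, such that
$$d_k=p_k/\langle u,p_k\rangle\to d,\qquad d'_k=p'_k/\langle u,p'_k\rangle\to d'.$$
By Proposition 2.1, the sets $M_k=P(A_{[p_k,p'_k]})$ are connected subsets of $P(A)$. They contain $p_k$ and $p'_k$, and they shrink to $0$.

Each $a\in M_k$ has the form $\alpha d_k+\alpha'd'_k+\omega$, with $\alpha,\alpha'\ge0$, $\alpha+\alpha'>0$ and $\omega\in\Omega$. Hence $a/\langle u,a\rangle$ lies within $\max\{|d_k-d|,|d'_k-d'|\}$ of the compact set $\{\omega\in\Omega\mid\langle u,\omega\rangle=1\}$.

It follows that the connected sets $\{a/\langle u,a\rangle\mid a\in M_k\}$ eventually lie in any given neighbourhood of $\Sigma$. They contain $d_k$ and $d'_k$. So no partition of $\Sigma$ into two disjoint compact sets separates $d$ from $d'$. □

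We turn to the converse. In Lemmas 3.1–3.4, $T$ is a closed convex cone with nonempty interior and $K$ is admissible for $T$.

Since $0\in WP(T)$, the set $\Omega^\ge$ misses $\operatorname{int}T$. By separation there is a unit vector $w$ that is nonnegative on $\Omega$ and negative on $\operatorname{int}T$. Fix also a unit vector $e$ with $-e\in\operatorname{int}T$.

Call a closed convex cone $X\ne\{0\}$ *inner* if $X\setminus\{0\}\subset\operatorname{int}T$. Equivalently, $X=\operatorname{cone}G$ for a nonempty compact convex set $G\subset\operatorname{int}T$. By scaling, $G$ can be taken in any ball around $0$. The sum of two inner cones is inner.

For convex cones $X,X'$ put
$$\Delta(X,X')=\{z\in X+X'\mid X\cap(z+\Omega^\ge)=\emptyset\}.$$
Directly from the definition, for convex cones,
$$X\subset U,\quad U+U'\subset X'\quad\Longrightarrow\quad\Delta(U,U')\subset\Delta(X,X').\tag{1}$$

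A *ladder* is a finite or infinite sequence of inner cones with $X_j\subset X_{j+1}-\Omega$. Its *trace* is the union of the sets $\Delta(X_j,X_{j+1})$.

The first lemma turns a ladder into one convex set by placing its members at widely separated scales. A related device is used to construct convex functions with prescribed sublevel sets; see [3].

**Lemma 3.1.** *Let $(X_j)_{j\ge1}$ be a ladder with $\operatorname{int}T\subset\bigcup_j(X_j-\Omega)$. There is a compact convex set $A$ such that $0\in P(A)$, $T_A(0)=T$, and*
$$\limsup P(X_j)\subset T_{P(A)}(0)\subset\limsup\Delta(X_j,X_{j+1}).$$

**Proof.** Choose $c_j\in(0,1]$ with $\langle w,x\rangle\le-c_j|x|$ on $X_j$. Put $t_1=1/2$ and $t_{j+1}=c_jt_j/(2j)$, so that $\sum_{i>j}t_i\le c_jt_j/j$. Define
$$A_0=\sum_{j\ge1}t_j(X_j\cap B),\qquad A=(A_0-\Omega)\cap T\cap B.$$
Both sets are compact and convex. Since $A_0\subset A\subset A_0-\Omega$, we have $P(A)=P(A_0)$. The functional $w$ is negative on $A_0\setminus\{0\}$, so $0\in P(A)$. Every point of $\operatorname{int}T$ has a positive multiple in $A$, so $T_A(0)=T$.

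*First inclusion.* Let a unit vector $p$ maximize $\lambda\in\Lambda$ on $X_j$. Then $\langle\lambda,p\rangle=0$, and $\lambda$ is nonpositive on $X_i$ for $i\le j$. For $i>j$ let $b_i$ maximize $\lambda$ on $X_i\cap B$. Then
$$t_jp+\sum_{i>j}t_ib_i\in GP(A_0),$$
so $\operatorname{dist}(p,P(A)/t_j)\le1/j$. By Proposition 2.1(c), this estimate holds for every unit vector of $P(X_j)$. The inclusion follows.

*Second inclusion.* By Proposition 2.1(c), it suffices to consider nonzero points $a\in GP(A_0)$. Write $a=\sum t_ib_i$, where every $b_i$ maximizes the same $\lambda\in\Lambda$ on $X_i\cap B$.

If $\lambda$ were nonpositive on all $X_i$, it would be nonpositive, hence negative, on $\operatorname{int}T$. All $b_i$ would then vanish. So there is a least index $j$ such that $\lambda$ is positive somewhere on $X_j$. We have $|b_j|=1$ and $\langle\lambda,b_j\rangle>0$. With $z=\sum_{i\le j}t_ib_i$,
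$$|a|\ge-\langle w,a\rangle\ge c_jt_j,\qquad |a-z|\le|a|/j.\tag{2}$$
In particular, $j\to\infty$ as $a\to0$.

For $i<j$ we have $\langle\lambda,b_i\rangle=0$ and $b_i\in X_{j-1}-\Omega$. Since $\lambda$ is nonpositive on $X_{j-1}$ and positive on $\Omega^\ge$, this forces $b_i\in X_{j-1}$. Thus, for $j\ge2$, we get $z\in X_{j-1}+X_j$ and $\langle\lambda,z\rangle>0$. Hence $z\in\Delta(X_{j-1},X_j)$. This set is a cone, and (2) completes the proof. □

The next lemma is the main step. It makes the lowest point of an ordered chain efficient, after a small shift, and then undoes this change. The trace grows only near the broken line through the chain. It does not spread over the convex hull of that line.

**Lemma 3.2.** *Let $X$ be an inner cone and $\kappa>0$. Let $x_0\ge x_1\ge\dots\ge x_m=d$ be points of $T$, with $d\in WP(T)\setminus(-\Omega)$, and let $\Gamma$ be the broken line through them. For every sufficiently small $\delta>0$ there is a finite ladder from $X$ to $X'=X+\mathbb R_+(x_0-\delta e)$ such that*

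*(a) its trace lies in $\Delta(X,X')\cup\operatorname{cone}(\Gamma+\kappa B)$,*

*(b) $d-\delta e$ is an efficient point of one of its members.*

**Proof.** Let $\delta\le\min\{1,\kappa/2\}$ and put $v_i=x_i-\delta e\in\operatorname{int}T$. Write $X=\operatorname{cone}G_0$, where $G_0\subset\operatorname{int}T\cap(\kappa/2)B$ is compact and convex. Choose $\theta>0$ with
$$\theta\big(\kappa/2+\max_i|x_i|+1\big)\le\kappa/2.$$
Neither $G_0$ nor $\theta$ depends on $\delta$. For $i<m$ define
$$G_{i+1}=\theta\,(G_i+[0,v_i]).$$
All $G_i$ are compact convex subsets of $\operatorname{int}T\cap(\kappa/2)B$. Put
$$X_i=\operatorname{cone}G_i,\qquad Y_i=X_i+\mathbb R_+v_i\quad(i\le m),\qquad Z_i=Y_i+\mathbb R_+v_{i+1}\quad(i<m).$$
Then $X_i\subset X_{i+1}\subset Y_i$ and $Y_{i+1}\subset Z_i\subset Y_i-\Omega$. Hence
$$X_0,X_1,\dots,X_m,Y_m,Y_{m-1},\dots,Y_0$$
is a ladder from $X$ to $X'$.

(a) Put $D_0=\Delta(X_0,Y_0)$ and $D_{i+1}=\Delta(X_{i+1},Z_i)$. By (1),
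$$\Delta(X_i,X_{i+1})\subset D_i,\qquad\Delta(X_m,Y_m)\subset D_m,\qquad\Delta(Y_{i+1},Y_i)\subset D_{i+1}.$$
It therefore suffices to show that $D_{i+1}\subset D_i\cup\operatorname{cone}(\Gamma+\kappa B)$.

Write $z\in D_{i+1}$ as $z=\alpha g+\beta v$, with $\alpha,\beta\ge0$, $g\in G_i$ and $v\in[v_i,v_{i+1}]$. If $\alpha\le\beta$, then $z\in\beta(\Gamma+\kappa B)$.

If $\alpha>\beta$, then $\bar z=\alpha g+\beta v_i$ belongs to $X_{i+1}$ and $\bar z\ge z$. The definition of $D_{i+1}$ forces $z=\bar z$. Therefore
$$z\in P(X_{i+1})\subset\Delta(X_i,X_{i+1})\subset D_i.$$

(b) We first show that $v_m\notin X_m-\Omega$ for small $\delta$. Otherwise, along a sequence $\delta_k\to0$,
$$d-\delta_ke+\omega_k=\alpha_kg_k,$$
where $\omega_k\in\Omega$, $\alpha_k\ge0$, and $g_k$ belongs to the corresponding set $G_m$.

All these sets $G_m$ lie in the sum of $\theta^mG_0$ and a fixed compact subset of $T$. That sum is a compact subset of $\operatorname{int}T$. Applying $w$, we see that $(\alpha_k)$ is bounded. In the limit we obtain
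$$d+\omega=\alpha g,\qquad\omega\in\Omega,\quad\alpha\ge0,\quad g\in\operatorname{int}T.$$
If $\alpha=0$, then $d\in-\Omega$. If $\alpha>0$, adding a small element of $\Omega^\ge$ shows that $d\notin WP(T)$. Both conclusions are excluded.

Now suppose that $v_m\notin P(Y_m)$. Then $x+(\beta-1)v_m\in\Omega^\ge$ for some $x\in X_m$ and $\beta\ge0$. If $\beta\ge1$, this vector lies in the inner cone $Y_m$, which misses $\Omega^\ge$. If $\beta<1$, then $v_m\in X_m-\Omega$. So $v_m\in P(Y_m)$ for small $\delta$. □

It remains to approach $T$ by a ladder into which Lemma 3.2 can be inserted. For $0<\varepsilon\le1$ put
$$N_\varepsilon=\{z\mid\operatorname{dist}(z,\widetilde K)\le\varepsilon|z|\}.$$

Let $d\in K\setminus(-\Omega)$, $\rho=\operatorname{dist}(d,-\Omega)$ and $\kappa=\varepsilon\rho/4$. Consider a chain $x_0\ge\dots\ge x_m=d$ in $K$ with steps of length at most $\kappa$. Its vertices lie in $\widetilde K$. Its broken line $\Gamma$ lies in $d+\Omega$, where all points have norm at least $\rho$. A point of $\Gamma+\kappa B$ is thus within $2\kappa$ of $\widetilde K$ and has norm at least $\rho-\kappa$. Consequently
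$$\operatorname{cone}(\Gamma+\kappa B)\subset N_\varepsilon.\tag{3}$$
We apply Lemma 2.2 with $r=\kappa$, and Lemma 3.2 with this $\kappa$.

Suppose first that $T\cap\Omega=\{0\}$. A nonzero closed convex pointed cone has a compact base $\Theta$. For small $s>0$, the cones $\operatorname{cone}(\Theta+sB)$ are closed and convex, and they decrease to the given cone as $s\downarrow0$. By this dilation, fix a closed convex cone $C$ with
$$\Omega^\ge\subset\operatorname{int}C,\qquad C\cap T=\{0\}.$$

Write $\phi_C=\operatorname{dist}(\cdot,C)$. For a nonnegative sublinear function $\psi$ put
$$T[\psi]=\{z\mid z+\psi(z)e\in T\}.$$
This is a closed convex subcone of $T$. It is inner if $\psi>0$ on $T\setminus\{0\}$ and $\psi(-e)\le1$. It grows when $\psi$ decreases on $T$.

**Lemma 3.3.** *Let $T\cap\Omega=\{0\}$, $d\in K\setminus(-\Omega)$, $0<\varepsilon\le1$ and $0<\eta\le\varepsilon/2$. For every sufficiently small $\eta'>0$ there is a finite ladder from $T[\eta\phi_C]$ to $T[\eta'\phi_C]$ whose trace lies in $N_\varepsilon$, and one of whose members has an efficient point within $\varepsilon$ of $d$.*

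**Proof.** Lemma 2.2 gives a chain $x_0\ge\dots\ge x_m=d$ satisfying (3), with $x_0\in P(T)$. Since $x_0\notin-\Omega$, the cone $\mathbb R_+x_0+\Omega$ is closed and pointed. Its intersection with $T$ is $\mathbb R_+x_0\subset\widetilde K$. Dilating it slightly, we obtain a closed convex cone $Q$ such that $x_0\in Q$, $\Omega^\ge\subset\operatorname{int}Q$, and every unit vector of $Q\cap T$ is at distance less than $\varepsilon$ from $\widetilde K$.

By compactness, there is $c\in(0,1]$ with the following properties:

- $\omega+c|\omega|B\subset C\cap Q$ for $\omega\in\Omega$;
- $\phi_C(z)\ge c$ for all unit vectors $z\in T$;
- $\phi_Q(z)\ge c$ for all unit vectors $z\in T\setminus N_\varepsilon$.

The first property implies, for $\phi=\phi_C$ and for $\phi=\phi_Q$,
$$\phi(z+\omega)\le\max\{0,\ \phi(z)-c|\omega|\}\qquad(\omega\in\Omega).\tag{4}$$

For $a\ge0$ and $b>0$ with $a+b\le\varepsilon/2$, the cone $T(a,b)=T[a\phi_Q+b\phi_C]$ is inner. We claim that if $T(a,b)\subset T(a',b')$ are two such cones, then
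$$|a-a'|+|b-b'|\le\tfrac12c\varepsilon(a+b)\quad\Longrightarrow\quad\Delta\big(T(a,b),T(a',b')\big)\subset N_\varepsilon.\tag{5}$$

Let $\psi,\psi'$ be the two defining functions, and let $z\in T(a',b')\setminus N_\varepsilon$ be a unit vector. By Proposition 2.1(a), there is $\omega\in\Omega$ with
$$p=z+\psi'(z)e+\omega\in P(T).$$
A nonzero tradeoff direction lies outside $-\Omega$, so $P(T)\subset\widetilde K$. Hence $|p-z|>\varepsilon$. Since $\psi'(z)\le\varepsilon/2$, we get $|\omega|>\varepsilon/2$. By (4),
$$\psi(z+\omega)\le\psi(z)-\tfrac12c\varepsilon(a+b)\le\psi'(z).$$
It follows that
$$z+\omega+\psi(z+\omega)e=p-\big(\psi'(z)-\psi(z+\omega)\big)e\in T.$$
Thus $z+\omega\in T(a,b)$ with $\omega\ne0$, which proves (5).

We now build the ladder in three parts.

First follow the parameters $(sc\eta,(1-s)\eta)$, with $s$ increasing from $0$. The corresponding cones increase, because $c\phi_Q\le\phi_C$ on $T$. Stop at a pair $(a,b)$ with $0<b\le c\varepsilon a/2$. By (5), a fine subdivision gives a finite ladder from $T(0,\eta)$ to $X=T(a,b)$ with trace in $N_\varepsilon$.

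Next apply Lemma 3.2 to $X$, with a small $\delta\le\varepsilon$. Since $a\phi_Q(x_0-\delta e)\le\delta/2$, we have $x_0-\delta e\in T(a,\eta')$ for all sufficiently small $\eta'<b$. Hence
$$X\subset X'\subset T(a,\eta').$$
By (1) and (5), both $\Delta(X,X')$ and $\Delta(X',T(a,\eta'))$ lie in $N_\varepsilon$. In view of (3), we may append the ladder of Lemma 3.2, followed by $T(a,\eta')$.

Finally, decrease the first parameter from $a$ to $0$ in steps of length at most $c\varepsilon\eta'/2$, using (5) again. □

At an improperly efficient point there are no tradeoff directions. Their role is taken by $K\cap\Omega^\ge$.

Suppose that $T\cap\Omega\ne\{0\}$, and let $\Sigma$ now denote the set of unit vectors of $K\cap\Omega$. It is nonempty because $0\notin LP(K)$, and it is connected by (iii). Fix $\nu_0\in\Sigma$ and write $V(\nu,r)=\operatorname{cone}(\nu+rB)$.

**Lemma 3.4.** *Let $T\cap\Omega\ne\{0\}$, $d\in K\setminus(-\Omega)$, $0<\varepsilon\le1$ and $0<r'\le\varepsilon/8$. Let $X\subset V(\nu_0,\varepsilon/8)$ and $U$ be inner cones. There is a finite ladder from $X$ to a cone $X^*\subset V(\nu_0,r')$ with $U\subset X^*-\Omega$, whose trace lies in $N_\varepsilon$, and one of whose members has an efficient point within $\varepsilon$ of $d$.*

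**Proof.** Put $r=\varepsilon/8$. For $\nu\in\Sigma$, the convex cone $V(\nu,2r)$ lies in $N_\varepsilon$. A ladder step therefore has its trace in $N_\varepsilon$ whenever both of its cones lie in the same $V(\nu,2r)$.

For any $\nu\in\Sigma$ and $s>0$, an inner cone $Z$ can be followed in a ladder by an inner cone contained in $V(\nu,s)$. Indeed, write $Z=\operatorname{cone}G$ with $G\subset\operatorname{int}T\cap sB$ compact and convex, and take $\operatorname{cone}(\nu+G)$.

By Lemma 2.2, there are chains $x_0\ge\dots\ge x_m=d$ satisfying (3) with $|x_0|$ arbitrarily large. The cluster points of $x_0/|x_0|$ lie in $\Sigma$. Choose a chain with $|x_0/|x_0|-\nu|<r$ for some $\nu\in\Sigma$. By connectedness, there are $\nu_0,\nu_1,\dots,\nu_l=\nu$ in $\Sigma$ with consecutive distances at most $r$.

Starting at $X$, pass successively to inner cones in $V(\nu_1,r),\dots,V(\nu_l,r)$. Apply Lemma 3.2 to the last cone, with $\delta\le\varepsilon$ so small that $x_0-\delta e\in V(\nu,2r)$. The first and last cones of the inserted ladder lie in $V(\nu,2r)$. By Lemma 3.2(a) and (3), its trace lies in $N_\varepsilon$.

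Return through inner cones in $V(\nu_l,r),\dots,V(\nu_0,r)$, ending at a cone $Z$. Finally choose an inner cone $X^*\subset V(\nu_0,r')$ with $Z+U\subset X^*-\Omega$. □

We can now prove the converse of Theorem 3.1.

**Theorem 3.2.** *Let $T\subset\mathbb R^n$ be a closed convex cone, and let $K$ be admissible for $T$. There is a compact convex set $A$ such that*
$$0\in P(A),\qquad T_A(0)=T,\qquad T_{P(A)}(0)=\widetilde K.$$
*In particular, $T_{P(A)}(0)$ and $K$ coincide outside $-\Omega$.*

**Proof.** Replace $\mathbb R^n$ by the span of $T$, and $\Omega$ by its intersection with that span. This changes neither the hypothesis nor the conclusion. If the intersection is $\{0\}$, then $K=\widetilde K=P(T)=T$, and $A=T\cap B$ works. So we may assume that $\operatorname{int}T\ne\emptyset$ and $\Omega\ne\{0\}$.

If $K\subset-\Omega$, then $0\in LP(K)=P(T)\subset-\Omega$, so $P(T)=\{0\}$. Proposition 2.1(a) gives $T\subset-\Omega$, and again $A=T\cap B$ works.

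Otherwise choose unit vectors $d_k\in K\setminus(-\Omega)$ whose cluster points are exactly the unit vectors of $\widetilde K$. Put $\varepsilon_k=1/k$.

If $T\cap\Omega=\{0\}$, apply Lemma 3.3 successively to $(d_k,\varepsilon_k)$. This joins cones $T[\eta_k\phi_C]$ with $0<\eta_k\le\varepsilon_k/2$. The union of these cones contains $\operatorname{int}T$.

If $T\cap\Omega\ne\{0\}$, start with any inner cone in $V(\nu_0,1/8)$. Apply Lemma 3.4 successively to $(d_k,\varepsilon_k)$, with
$$r'=\varepsilon_{k+1}/8,\qquad U=\{z\mid z+|z|e/(k+1)\in T\}.$$
The union of these cones $U$ contains $\operatorname{int}T$.

In both cases, concatenation gives an infinite ladder $(X_j)$ that satisfies the hypothesis of Lemma 3.1. Its $k$-th part has trace in $N_{1/k}$, and contains a cone with an efficient point within $1/k$ of $d_k$. Hence
$$\widetilde K\subset\limsup P(X_j),\qquad\limsup\Delta(X_j,X_{j+1})\subset\widetilde K.$$
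Lemma 3.1 gives the required set. □

**Remark 3.1.** One cannot replace $\widetilde K$ by $K$ in general. If $\operatorname{int}\Omega\neq\emptyset$, the boundary of $T=-\Omega$ is admissible for $T$. However, $P(A)=\{0\}$ whenever $0\in A\subset T$.

The next theorem locates the tangent directions that Theorem 3.2 leaves undecided.

**Theorem 3.3.** *Let $\operatorname{int}\Omega\ne\emptyset$. Let $A$ be closed and convex, $y\in P(A)$ and $K=T_{P(A)}(y)$. Every $d\in K\setminus\widetilde K$ belongs to a face $G$ of $-\Omega$ with $2\le\dim G\le n-2$.*

**Proof.** Assume $y=0$ and $|d|=1$, and put $T=T_A(0)$. Note that $d\in-\Omega$. Choose $r\in(0,1)$ such that $d+2rB$ misses $\widetilde K\cup\Omega$. This ball contains no tradeoff direction.

Choose $p_k\in GP(A)\setminus\{0\}$ with $p_k\to0$, $p_k/|p_k|\to d$ and $|p_k/|p_k|-d|<r$. Let $p_k$ maximize the unit vector $\lambda_k\in\Lambda$ on $A$. We may assume that $\lambda_k\to\lambda$. Then $\lambda$ is nonnegative on $\Omega$ and nonpositive on $T$.

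Since $0\in A$, we have $\langle\lambda_k,p_k\rangle\ge0$ and $p_k\notin-\Omega$. Put
$$\delta_k=\frac{\operatorname{dist}(p_k,-\Omega)}{k+1},\qquad H_k=p_k+\Omega+\delta_kB.$$
The convex set $H_k$ misses $-\Omega$. Its points satisfy $|a|\ge k\delta_k$, and hence
$$\langle\lambda_k,a\rangle\ge-|a|/k\qquad(a\in H_k).\tag{6}$$

Fix $k$. We claim that there are $\tau>1$ and $q\in\tau A\cap H_k$ such that
$$\big|a/|a|-d\big|>r\quad\text{for all }a\in T\cap(q+\Omega).\tag{7}$$
The union of the sets $\tau A$ is dense in $T$. If $T\cap\Omega=\{0\}$, take $q$ close to a point of $P(T)\cap(p_k+\Omega)$ and use Proposition 2.1(b). Otherwise take $q$ within $\delta_k$ of $p_k+s\nu$, where $\nu\in T\cap\Omega^\ge$. As $s\to\infty$, the directions of all points of $q+\Omega$ approach $\Omega$ uniformly. This proves the claim.

Order $\mathbb R\times\mathbb R^n$ by $\{0\}\times\Omega$. Apply Proposition 2.1(d) to the closed convex set
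$$\{(\sigma,a)\mid1\le\sigma\le\tau,\ a\in\sigma A\}$$
and to the segment joining $(1,p_k)$ and $(\tau,q)$. We obtain a connected set of pairs $(\sigma,a)$ with $a\in H_k$ and $a/\sigma\in P(A)$. It contains $(1,p_k)$ and a pair $(\tau,a)$ with $a\ge q$. By (7), it contains a pair $(\sigma_k,a_k)$ with
$$\big|a_k/|a_k|-d\big|=r.$$

The point $a_k/\sigma_k$ lies above a point of norm at most $|p_k|+\delta_k$. By Proposition 2.1(b), it tends to $0$. Along a subsequence, $a_k/|a_k|$ therefore converges to a unit vector $d'\in K$ with $|d'-d|=r$. The choice of $r$ gives $d'\in-\Omega$. By (6), $\langle\lambda,d\rangle=\langle\lambda,d'\rangle=0$.

Let $G$ be the face of $-\Omega$ whose relative interior contains $d+d'$. It contains the linearly independent vectors $d$ and $d'$, and it lies in $\lambda^\perp$.

Suppose that $\dim G=n-1$. Since $\Omega$ has interior points, $-\Omega$ coincides near $d+d'$ with the half-space $\{\langle\lambda,\cdot\rangle\le0\}$. This half-space contains $T$. But the points $p_k/|p_k|+a_k/|a_k|$ of $T$ converge to $d+d'$. They lie outside $-\Omega$, being positive multiples of points of $H_k$. This is a contradiction. □

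Theorems 3.1–3.3 give the following classification.

**Corollary 3.1.** *Let $T$ be a closed convex cone. Suppose that $T\cap(-\Omega)=\{0\}$, or that $\Omega$ has interior points and no face of dimension $2,\dots,n-2$. For a closed cone $K$ the following are equivalent:*

*(a) there are a closed convex set $A$ and $y\in P(A)$ with $T_A(y)=T$ and $T_{P(A)}(y)=K$;*

*(b) $K$ is admissible for $T$ and $K=\widetilde K$.*

The condition on $\Omega$ holds for every cone with interior in $\mathbb R^3$, and for Lorentz cones in every dimension.

**Example 3.1.** Let $\Omega=\mathbb R^n_+$ and
$$T=\{x\mid x_n\le0,\ x_1+\dots+x_n\le0\}.$$
Then $WP(T)$ is the boundary of $T$, and $P(T)$ is the facet on which $x_1+\dots+x_n=0$.

For $n=3$, the rays of $WP(T)$ outside $P(T)\cup(-\Omega)$ are generated by $(a,-1,0)$ and $(-1,a,0)$, with $0<a<1$. Condition (ii) says that, in each of the two families, every parameter that occurs is a limit of larger ones that occur. The possible tangent cones to the Pareto set are therefore exactly
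$$P(T)\cup\operatorname{cone}\{(a,-1,0)\mid\alpha\le a\le1\}\cup\operatorname{cone}\{(-1,b,0)\mid\beta\le b\le1\},\qquad\alpha,\beta\in[0,1].$$

For $n=4$, let $Z\subset[1,2]$ be any nonempty compact set. The cone
$$K=P(T)\cup\operatorname{cone}\{(s,-1,-z,0)\mid z\in Z,\ 0\le s\le1+z\}$$
is admissible and equals $\widetilde K$, so it occurs by Theorem 3.2. If $Z$ is a Cantor set, $K$ is not locally connected, although both $T$ and $\Omega$ are polyhedral.

## 4 Sensitivity and stability

Let $F:\mathbb R^p\rightrightarrows\mathbb R^n$ have a closed convex graph. Put $W(v)=P(F(v))$ and assume that $0\in W(0)$. The *contingent derivatives* $DF$ and $DW$ are the multifunctions whose graphs are the tangent cones at $(0,0)$ to the graphs of $F$ and $W$.

We did not assume in Theorem 3.2 that the ordering cone has interior points. This allows us to replace the bounds of [7], [12], [13] by a characterization.

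**Theorem 4.1.** *Let the graph of $D:\mathbb R^p\rightrightarrows\mathbb R^n$ be a closed convex cone, and let $D(0)\cap\Omega=\{0\}$. Let sets $E(v)\subset D(v)$ be given for $v\ne0$. There is a multifunction $F$ as above with*
$$DF=D,\qquad DW(v)=E(v)\quad\text{for all }v\ne0,$$
*if and only if the following conditions hold:*

*(a) $E(tv)=tE(v)$ for $t>0$, and the graph of $E$ is closed in $(\mathbb R^p\setminus\{0\})\times\mathbb R^n$;*

*(b) $LP(E(v))=P(D(v))$ for all $v\ne0$;*

*(c) $E(v)\subset WP(D(v))$ for all nonzero $v\in\operatorname{ri}\operatorname{dom}D$.*

**Proof.** Order $\mathbb R^p\times\mathbb R^n$ by $\{0\}\times\Omega$, and let $T$ be the graph of $D$. Efficient and locally efficient points are then computed fibre by fibre. In particular, the graph of $W$ is the Pareto set of the graph of $F$.

By [11, Theorem 6.8], $(v,z)\in\operatorname{ri}T$ if and only if $v\in\operatorname{ri}\operatorname{dom}D$ and $z\in\operatorname{ri}D(v)$. Hence the fibre of $WP(T)$ over $v$ is $WP(D(v))$ if $v\in\operatorname{ri}\operatorname{dom}D$, and is $D(v)$ otherwise. Necessity now follows from Theorem 3.1.

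Conversely, let $K$ be the union of the graph of $E$ and the part of $WP(T)$ over $v=0$. The cone $WP(T)$ is closed, so $K$ is a closed subcone of $WP(T)$.

The set $WP(T)$ contains $P(T)$, and with each of its points it contains all greater points of $T$. By the convexity of $T$, condition (ii) therefore holds over $v=0$. It holds elsewhere by (b). Condition (iii) is vacuous.

Thus $K$ is admissible. It agrees with $\widetilde K$ over $v\ne0$, so the set given by Theorem 3.2 is the graph of a suitable $F$. □

Finally, we describe exactly how the Pareto set of a convex body can fail to be upper semicontinuous.

**Theorem 4.2.** *Let $A\subset\mathbb R^n$ be a compact convex set with nonempty interior, and let $K$ be closed. There are nonempty compact convex sets $A_k\to A$ with $\limsup P(A_k)=K$ if and only if*
$$K\subset WP(A)\qquad\text{and}\qquad LP(K)=P(A).$$
*In that case the sequence $(A_k)$ can be chosen increasing.*

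**Proof.** Necessity is Lemma 2.1.

For sufficiency, apply Theorem 4.1 with $p=1$, $D(v)=vA$ for $v\ge0$, and $E(v)=vK$ for $v>0$. Let both be empty for $v<0$. For the resulting $F$, the sets $F(t)/t$ are compact convex subsets of $A$. They are nonempty for small $t$, and they increase to $A$ as $t\downarrow0$. The set $K=DW(1)$ consists of all limits of their efficient points as $t\downarrow0$.

The set $K$ is nonempty, since it contains $P(A)$. Choose $d_k\in K$ whose cluster points form $K$. Then choose $t_k\downarrow0$ such that $P(F(t_k)/t_k)$ contains a point within $1/k$ of $d_k$. The sets $A_k=F(t_k)/t_k$ have the required properties. □

## References

[1] Arrow K.J., Barankin E.W., Blackwell D., Admissible points of convex sets, in: Contributions to the Theory of Games II, Princeton University Press 1953, 87–91

[2] Bednarczuk E.M., Proper efficiency via tradeoff directions. Convex case, Research Report RB/48/2002, Systems Research Institute, Polish Academy of Sciences, Warsaw 2002

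[3] Bolte J., Daniilidis A., Ley O., Mazet L., Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Transactions of the AMS, 362(2010), 3319–3363

[4] Brezis H., Browder F.E., A general principle on ordered sets in nonlinear functional analysis, Advances in Mathematics, 21(1976), 355–364

[5] Daniilidis A., De Bernardi C.A., Miglierina E., ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509

[6] Henig M.I., Buchanan J.T., Tradeoff directions in multiobjective optimization problems, Mathematical Programming, 78(1997), 357–374

[7] Kuk H., Tanino T., Tanaka M., Sensitivity analysis in parametrized convex vector optimization, J. Math. Anal. Appl., 202(1996), 511–522

[8] Miettinen K., Mäkelä M.M., On generalized trade-off directions in nonconvex multiobjective optimization, Mathematical Programming, 92(2002), 141–151

[9] Miglierina E., Molho E., Convergence of minimal sets in convex vector optimization, SIAM J. Optim., 15(2005), 513–526

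[10] Naccache P.H., Connectedness of the set of nondominated outcomes in multicriteria optimization, JOTA, 25(1978), 459–467

[11] Rockafellar R.T., Convex Analysis, Princeton University Press 1970

[12] Shi D.S., Sensitivity analysis in convex vector optimization, JOTA, 77(1993), 145–159

[13] Tanino T., Stability and sensitivity analysis in convex vector optimization, SIAM J. Control Optim., 26(1988), 521–536
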